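# Localist Prediction under Hierarchical Recruitment Can Require Exponentially Many Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that localist prediction can be incompatible with generalization, even when every query chooses its own evidence. Call a learner *k-local* if each prediction has at most $k$ anchor examples whose retention keeps it unchanged under any deletion of the other examples. This covers nearest-neighbor rules, top-$k$ retrieval, adaptive hard-attention lookups and stable sample compression.

We construct $m$ specialists, each learnable with two anchors, whose union has VC dimension $d=(1+o(1))\log_2 m$. If $m\ge144k^4$, every deterministic, order-independent $k$-local learner for the union has worst-case error at least $1/(32k\ln 4k)$, however many examples it receives. The smallest anchor budget that permits learning is therefore $2^{\Theta(d)}$. With an unbounded label vocabulary, there is a class learnable at rate $8/(n+1)$ for which no finite budget suffices. For intersection-closed specialists, in contrast, a penalized recruitment criterion learns with a number of anchors logarithmic in $m$.

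## 1. Introduction

Localist models are attractive because a decision can be traced to a few identifiable items. The traditional objection is that this traceability is paid for in generalization. Diederich (2025, arXiv:2510.17358) proposes to manage the tradeoff with anchor sets, a locality dial and hierarchical recruitment of specialist models. His Theorem 5 asserts that hard routing preserves the localization of each specialist.

That leaves a question about the system as a whole. The right specialist must be identified from data, and the evidence for this choice is part of the explanation of every prediction. Statistically, choosing among $m$ specialists costs only about $\log m$. Can a system that generalizes keep its explanations comparably small?

We answer this question without restricting architecture or computation:

- **An exponential price.** Some families of $m$ two-anchor specialists require $m^{\Theta(1)}$ anchors per prediction (Theorem 1, Corollary 1).
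- **An error floor.** Below the threshold, no amount of data brings the worst-case error under $1/(32k\ln4k)$.
- **An infinite price.** Some partial and multiclass problems are learnable at rate $O(1/n)$ but at no finite anchor budget (Corollary 2).
- **A logarithmic price for conjunctive rules.** For intersection-closed specialists, penalized recruitment achieves locality and generalization together (Theorem 2).

## 2. Background and Related Work

### 2.1 Localist Prediction and Sample Compression

A sample compression scheme reconstructs a hypothesis from a few examples (Littlestone & Warmuth, 1986). Classes of VC dimension $d$ have schemes of size $2^{O(d)}$ (Moran & Yehudayoff, 2016), recently improved to near-quadratic size (Cai et al., 2026, arXiv:2611.25011).

A scheme is *stable* if deleting unselected examples leaves the hypothesis unchanged (Bousquet, Hanneke, Moran & Zhivotovskiy, 2020; Hanneke & Kontorovich, 2021). Linear-size stable compression has recently been refuted, with lower bounds quadratic in $d$ (arXiv:2612.23478; arXiv:2612.21318). A preprint entitled *An exponential separation between stable and unrestricted sample compression* is cited in arXiv:2612.44200. We have not seen its proof and claim no priority for that separation.

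For partial and multiclass concepts, learnability does not imply bounded compression (Alon, Hanneke, Holzman & Moran, 2021; Pabbaraju, 2024).

### 2.2 Limitations of Prior Approaches

These lower bounds concern one set of examples that determines the *entire* hypothesis. Attention makes a new selection for each query, which is a much weaker constraint. The nearest-neighbor rule needs one anchor per query, although its hypothesis can depend on every example. To our knowledge, no superlinear lower bound in the VC dimension was known for query-dependent anchors.

Several ingredients of our proof are borrowed. Ramsey's theorem is a standard way to make an algorithm order-invariant (Naor & Stockmeyer, 1995; Alon, Livni, Malliaris & Moran, 2019). Lemma 1 adapts the construction of tree indiscernibles (Shelah; see Kim, Kim & Scow, 2014). Comparing two anchor sets through their union is the idea behind no-clash teaching (Kirkpatrick, Simon & Zilles, 2019). The new steps are the exchange argument of Lemma 2 and the conversion of wrong answers at individual queries into an error floor.

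## 3. Mathematical Framework

### 3.1 Setup and Notation

A class $\mathcal C$ consists of functions from a domain to $\{\pm1\}$. A *sample* is a finite set of labeled examples. A sample or distribution is *realizable* if a single member of $\mathcal C$ produces all its labels.

A learner returns a label $f(S,x)$ given a sample $S$ and a query $x$. Its *risk* at size $n$ is $\Pr[f(S,x)\ne y]$, where $S$ is the set of $n$ independent examples and $(x,y)$ is a fresh one.

We use the standard leave-one-out bound. Suppose $f$ fits every realizable $S$, and at most $r$ examples of $S$ are mispredicted when individually left out. Then, by exchangeability, its risk on realizable distributions is at most $r/(n+1)$.

### 3.2 Anchor Sets

***Definition 1 (Anchors and Locality).*** A set $B\subseteq S$ is an *anchor set* for $(S,x)$ if

$$f(T,x)=f(S,x)\qquad\text{whenever } B\subseteq T\subseteq S.$$

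The learner is *$k$-local* if every realizable $S$ and every query $x$ have an anchor set of size at most $k$.

For example, let a predictor make $k$ lookups and answer from the query and the examples retrieved. Each lookup returns the example maximizing a score, with ties broken in a fixed order. The score may depend arbitrarily on the query and on earlier lookups. Such a predictor is $k$-local.

### 3.3 The Specialists

Write $\operatorname{lcp}(v,w)$ for the length of the longest common prefix of two finite strings over $\mathbb N$. A point is a tuple $z=(z^1,\dots,z^m)$ of such strings. Specialist $a\in[m]$ is the class $\mathcal C_a$ of concepts

$$c_{a,t}(z)=(-1)^{\operatorname{lcp}(z^a,t)},\qquad t\in\mathbb N^*.$$

The recruited system is $\mathcal U_m=\bigcup_a\mathcal C_a$.

***Proposition 1 (Basic Properties)***

1. Each $\mathcal C_a$ induces at most $4r-2$ labelings of $r\ge1$ points. The VC dimension $d$ of $\mathcal U_m$ satisfies $\lfloor\log_2m\rfloor\le d$ and $2^d\le4dm$.
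2. Each $\mathcal C_a$ has a 2-local learner with risk at most $2/(n+1)$.
3. $\mathcal U_m$ has a $3m$-local learner with risk at most $3m/(n+1)$.

**Proof.** (1) Let $w$ be the longest prefix of $t$ that is also a prefix of one of the $r$ strings. The labeling is determined by the parity of $|w|$ and the set of strings extending $w$. These sets form a laminar family with at most $2r-1$ nonempty members. This gives both upper bounds. For the lower bound, take $t=(0)$ and use the empty string and $(0)$ to encode a different labeling in each coordinate.

(2) If all labels agree, predict that label, and predict $+1$ on the empty sample. Otherwise select the oppositely labeled pair with the longest common prefix $w$ in coordinate $a$, breaking ties in a fixed order.

Since the labels differ, $w$ is a prefix of the target string $t$. The member labeled $-(-1)^{|w|}$ shares with $t$ a prefix $w'$ of length $|w|+1$. Output $c_{a,w'}$. Strings not extending $w'$ have the same lcp with $w'$ as with $t$. Strings extending $w'$ all have label $(-1)^{|w'|}$, by maximality of $w$. So the output fits $S$. The pair anchors every query, and hence only its members can be leave-one-out errors.

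(3) Run this procedure in every coordinate, skipping any in which $w'$ does not exist. Output the first hypothesis that fits $S$. The selected pairs, together with one counterexample to each hypothesis that fails, anchor every query. ∎

## 4. Formal Assumptions

*Assumption A (Set Learner).* The learner is a deterministic function of the query and the set of examples. It may be improper, need not fit its sample, and may be chosen with knowledge of $n$.

*Assumption B (Locality).* The learner is $k$-local for $\mathcal U_m$, with $k\ge1$.

*Assumption C (Number of Specialists).* $m\ge144k^4$.

## 5. Main Lower Bound

We first make the learner blind to exact prefix lengths. We then fix a query and deform a sample that supports the label $+1$ into one that supports $-1$. A small anchor set can obstruct this deformation in only a few coordinates, so the prediction is wrong at one of the two ends. Finally, we combine many such queries in one distribution.

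### 5.1 Reduction to Shapes

Consider points in $([Q]^L)^m$, with $L$ even. A *configuration* is a query together with a list of at most $2k$ labeled points, with repetitions allowed.

In each coordinate, its strings span a rooted tree whose children are ordered by their letters. Suppress the nonbranching internal nodes and mark each branching node with the parity of its depth. Mark each leaf with the positions in the configuration of the strings ending there. The *shape* consists of these $m$ marked trees and the labels.

***Lemma 1 (Shape Invariance).*** For every learner $f$, every $Q$ and every even $L$, there are injections $\iota_a:[Q]^L\to\mathbb N^*$ preserving the parity of lcp such that $g(S,x)=f(\iota S,\iota x)$ agrees on configurations of equal shape. Here $\iota=(\iota_1,\dots,\iota_m)$.

**Proof. Step 1: Letters.** Extend $f$ arbitrarily to unrealizable samples, and fix a large even $L_0$. A configuration of strings of length $L_0$ contains boundedly many letters. By Ramsey's theorem, there is an infinite alphabet $H\subseteq\mathbb N$ on which the value of $f$ depends only on the labels and the relative order of these letters.

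Consider pairs $(a,w)$, where $w$ is a nonempty string over $\{0,\dots,Q\}$ of length at most $L_0$. Order them by $a$, then by $|w|$, then lexicographically. Choose an increasing map $\nu$ from these pairs into $H$. In coordinate $a$, *recode* a string by replacing its $j$th letter with $\nu(a,w)$, where $w$ is its prefix of length $j$.

Recoding preserves lcp. The value of $f$ on a recoded configuration is determined by its shape and the depths of its branching nodes.

**Step 2: Depths.** A shape has at most $r=2km$ branching nodes. List them by coordinate and then in preorder. Given $0\le h_1<\dots<h_r<L_0/2$, place the $j$th node at depth $2h_j$ plus its parity mark. Color $\{h_1,\dots,h_r\}$ by the resulting values of $f$ for all shapes.

The number of colors does not depend on $L_0$. For $L_0$ large enough, the finite Ramsey theorem gives a homogeneous set with $r$ more elements than there are internal nodes in $m$ copies of the tree $[Q]^L$.

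**Step 3: Embedding.** Assign the smallest elements $h(v)$ of this set to those internal nodes, by coordinate and then in preorder. The last $r$ elements serve as padding for shapes with fewer than $r$ nodes. Put $\ell(v)=2h(v)+(|v|\bmod2)$.

Map each leaf to a string of length $L_0$ as follows. For every proper ancestor $v$, write at position $\ell(v)+1$ the letter that the leaf takes at $v$. Write zeros elsewhere, and recode. Leaves that split at $v$ now have lcp $\ell(v)$. Parities and shapes are preserved, and homogeneity gives the claim. ∎

The map $\iota$ preserves realizability, so $g$ is $k$-local for the concepts $c_{a,t}$ with $t\in[Q]^L$. We work with $g$ from now on.

### 5.2 A Family of Samples Around a Query

Set $b=24k^3$ and $W=8m^2$. Every matrix with at most $2k$ rows, $m-1$ columns and entries in $\{0,1,W\}$ has an integer kernel vector with at most $2k$ zero entries: set the nonpivot variables to 1 and clear denominators. There are finitely many such matrices, so these vectors have entries bounded in absolute value by some integer $\Lambda_0$. Define

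$$\Lambda=(mk^2(W+1)+1)\Lambda_0+W,\qquad D=(2k+1)(2\Lambda+1),$$

$$E=2mbD,\qquad N=2mE,\qquad K=N/b,\qquad L=2WE+4k.$$

None of these constants depends on $Q$.

Call a query $x$ *central* if all its letters lie in $\{k+1,\dots,Q-k\}$. The *profile* of an example $(z,y)$ relative to $x$ is $(y,\ell)$, where $\ell_a=\operatorname{lcp}(z^a,x^a)$. Its *levels* and *dissent set* are

$$u_a=\lfloor\ell_a/2\rfloor,\qquad \operatorname{Dis}=\{a:(-1)^{\ell_a}\ne y\}.$$

A *state* is a vector $\eta\in\{D,\dots,E\}^m$. For $i\in[m]$, a profile is *$(\eta,i)$-admissible* if $i\notin\operatorname{Dis}$ and it meets the budget for its label:

$$y=+1:\qquad \sum_a\big[u_a+(W-1)\min(u_a,\eta_a)\big]<WE,\qquad |\operatorname{Dis}|\le b; \tag{1}$$

$$y=-1:\qquad \sum_a u_a+K|\operatorname{Dis}|\le N. \tag{2}$$

We call the sum in (1), or the left side of (2), the *cost*. It is increasing and concave in each level. Every admissible profile has $|\operatorname{Dis}|\le b$ and all levels below $WE$.

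Let $S_x(\eta,i)$ contain all examples with admissible profiles. This sample is nonempty, is realized by $c_{i,x^i}$, and does not contain the point $x$. For a fixed central $x$, write

$$F(\eta,i)=g(S_x(\eta,i),x),$$

and choose a nonempty anchor set $B(\eta,i)$ of size at most $k$.

For an anchor set $B$, let $\operatorname{Dis}(B)$ be the union of its dissent sets, so $|\operatorname{Dis}(B)|\le kb$. Coordinate $a$ is *deep* for an example if $u_a>D$. It is *pinned* by $B$ if it is deep for a member of $B$ that has at most $2k+1$ deep coordinates. At most $k(2k+1)\le3k^2$ coordinates are pinned.

### 5.3 Exchanging Anchors

***Lemma 2 (Exchange).*** Let the state $\eta'$ arise from $\eta$ by adding 1 in coordinate $a_0$. Put $B=B(\eta,i)$ and $B'=B(\eta',j)$. If $j\notin\operatorname{Dis}(B)$, $i\notin\operatorname{Dis}(B')$, and $B$ does not pin $a_0$, then $F(\eta,i)=F(\eta',j)$.

**Proof.** We construct $\tilde B'\subseteq S_x(\eta,i)$ and $\tilde B\subseteq S_x(\eta',j)$ such that $(x;B,\tilde B')$ and $(x;\tilde B,B')$ have the same shape. Treat $B$ and $B'$ as separate lists.

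**Step 1: Gaps.** For each $a\ne a_0$, the range $\{0,\dots,D\}$ contains $2\Lambda+1$ consecutive levels occupied by no member of either list. Call an example *upper* in $a$ if its level lies above this gap. An example is upper in each of its deep coordinates other than $a_0$.

**Step 2: Balanced shifts.** Form a matrix $G$ with a row for each listed example $z$ and a column for each $a\ne a_0$. Set $G_{z,a}=0$ unless $z$ is upper in $a$. If it is upper, set $G_{z,a}=W$ when $z$ is positive and $u_a(z)\le\eta_a$, and set $G_{z,a}=1$ otherwise. By concavity, changing an upper level by any amount $s$ changes the cost by at most $G_{z,a}s$, in both states.

Take an integer kernel vector $\lambda$ of $G$ with at most $2k$ zeros and $\|\lambda\|_\infty\le\Lambda_0$. Choose an integer $1\le\mu\le mk^2(W+1)+1$ such that $s=\mu\lambda$ satisfies

$$u_a(z)-u_a(z')-s_a\notin[0,W]\qquad(z\in B,\ z'\in B',\ s_a\ne0). \tag{3}$$

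This is possible because each triple $(a,z,z')$ excludes at most $W+1$ values of $\mu$.

In each coordinate with $s_a\ne0$, add $s_a$ to the upper levels of $B'$ and subtract $s_a+W$ from the upper levels of $B$. Keep all parities and all other levels. This defines the profiles of $\tilde B'$ and $\tilde B$. No level moves by more than $\Lambda$, so upper examples remain above the others.

**Step 3: Admissibility.** Dissent sets are unchanged. Since $Gs=0$, no member of $B'$ gains $\eta'$-cost. The $\eta$-cost never exceeds the $\eta'$-cost, so the profiles of $\tilde B'$ are $(\eta,i)$-admissible.

For $z\in B$, the $\eta$-cost changes by at most

$$-W\sum_{a:\,s_a\ne0}G_{z,a}\le0.$$

Passing to $\eta'$ adds at most $W-1$, and adds nothing unless $a_0$ is deep for $z$. In that case $z$ has at least $2k+1$ other deep coordinates, because $a_0$ is not pinned. One of them has $s_a\ne0$, so $z$ has already saved at least $W$. Thus the profiles of $\tilde B$ are $(\eta',j)$-admissible.

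**Step 4: Strings.** Leave every unmoved string as it is. Within one list, the moved strings that leave $x^a$ at a given depth form a marked subtree with at most $k$ leaves. Rebuild it at its new depth, preserving the parity marks and the order of its branches relative to $x^a$. Centrality provides $k$ letters on either side of $x^a$. The parity marks require at most $2k$ further positions, which the choice of $L$ provides.

For upper $z\in B$ and $z'\in B'$, the level difference is $u_a(z)-u_a(z')-s_a$ in the first configuration and $W$ less in the second. By (3), both differences are nonzero and have the same sign. The upper subtrees from the two lists therefore leave $x^a$ at distinct nodes, in the same order in both configurations. The remaining strings are unchanged, so the shapes agree.

By Definition 1 and Lemma 1,

$$F(\eta,i)=g(B\cup\tilde B',x)=g(\tilde B\cup B',x)=F(\eta',j).\qquad∎$$

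***Lemma 3 (Propagation).*** Let $\eta^0=(D,\dots,D)$, and suppose $F(\eta^0,i)=+1$ for all $i$. Then there are $\eta$ and $i$ with $F(\eta,i)=+1$ such that $J=\{a:\eta_a<E\}$ satisfies $|J|\le6k^2$ and $i\notin J$.

**Proof.** Among states for which $I=\{i:F(\eta,i)=+1\}$ has at least $m/2$ elements, choose one maximizing $\sum_a\eta_a$.

Suppose $|J|>6k^2$. By averaging, some $a_0\in J$ is pinned by fewer than half of the sets $B(\eta,i)$ with $i\in I$. Let $I_0\subseteq I$ index those that do not pin it, so $|I_0|>m/4$. Add 1 to $\eta_{a_0}$ to obtain $\eta'$. By maximality, $I_1=\{j:F(\eta',j)=-1\}$ has more than $m/2$ elements.

By Lemma 2, each pair $(i,j)\in I_0\times I_1$ has $j\in\operatorname{Dis}(B(\eta,i))$ or $i\in\operatorname{Dis}(B(\eta',j))$. Hence $|I_0||I_1|\le kb(|I_0|+|I_1|)$. This gives

$$1<\frac{6kb}{m}=\frac{144k^4}{m},$$

contrary to Assumption C. So $|J|\le6k^2<|I|$, and any $i\in I\setminus J$ will do. ∎

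### 5.4 From One Query to Many

***Lemma 4 (Truncation).*** For every central $x$, there are $\eta$, $i$, a label $y$ and a vector $e\in\{0,\dots,L-1\}^m$ such that:

1. $F(\eta,i)=-y$.
2. The profile $(y,e)$ is $(\eta,i)$-admissible.
3. Every profile in $B(\eta,i)$ remains $(\eta,i)$-admissible when each $\ell_a$ is replaced by $\min(\ell_a,e_a)$.

**Proof. Case 1: $F(\eta^0,i)=-1$ for some $i$.** Take $\eta=\eta^0$, $y=+1$ and $e_a=2N+2$ for all $a$. The profile $(y,e)$ has no dissent, and its cost is at most

$$m(N+1+WD)\le2m^2E+m+WE/2<WE.$$

Negative examples have levels at most $N$ and are not truncated. Truncating a positive example to an even depth increases neither its cost nor its dissent set.

**Case 2: Otherwise.** Take $\eta,i,J$ from Lemma 3 and set $y=-1$. For $a\notin J$, put $e_a=2E+1$. For $a\in J$, choose $q_a\in\{0,K,\dots,kK\}$ such that no anchor has its level in $[q_a,q_a+K)$, and put $e_a=2q_a$.

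The profile $(y,e)$ has dissent set $J$, which omits $i$. Its cost is at most

$$mE+6k^2(k+1)K\le N/2+bK/2=N.$$

Outside $J$, positive examples have levels below $E$ by (1) and are not truncated. Inside $J$, they can only be truncated to even depths. They therefore remain admissible.

Outside $J$, negative examples can only be truncated to odd depths. Inside $J$, truncating a negative example may add one dissent, at cost $K$. It also lowers the level by at least $K$, so (2) is preserved. No dissent is created at $i$. ∎

***Theorem 1 (Error Floor for Local Learners).*** Under Assumptions A–C, for every $n\ge2k\ln4k$ there is a finitely supported distribution, realizable by $\mathcal U_m$, on which the risk is at least

$$\frac1{32k\ln4k}.$$

**Proof. Step 1: Queries with common parameters.** Put $M=\lfloor n/(2k\ln4k)\rfloor\ge1$. The number of possible tuples $(\eta,i,y,e)$ is at most $\Gamma=2mE^mL^m$. Choose $Q$ with

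$$Q-2k>\Gamma m(k+1)(M+1)^2,$$

and apply Lemma 1. Lemma 4 assigns the same tuple $(\eta,i,y,e)$ to at least a $1/\Gamma$ fraction of central queries.

By averaging, we can fix all letters except the one at position $e_a+1$ in each coordinate $a$ while retaining this fraction. Let $Y$ be the resulting set of queries with that tuple. For a uniform member of $Y$, each free letter takes any specified value with probability at most $\Gamma/(Q-2k)$.

**Step 2: Compatibility.** Draw $x_0,\dots,x_M$ independently from $Y$. Let $B_p$ be the chosen anchor set for $S_{x_p}(\eta,i)$, and put $Z_p=B_p\cup\{(x_p,y)\}$.

By a union bound, some outcome has the following property. For all $p\ne q$ and all $a$, the letter of $x_p^a$ at position $e_a+1$ differs from the corresponding letter of every point in $Z_q$.

The queries agree on their first $e_a$ letters in coordinate $a$. Hence, for each point $z$ in $Z_q$,

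$$\operatorname{lcp}(z^a,x_p^a)=\min\big(\operatorname{lcp}(z^a,x_q^a),e_a\big).$$

Parts 2 and 3 of Lemma 4 now give

$$Z_q\subseteq S_{x_p}(\eta,i)\qquad(p\ne q). \tag{4}$$

Taking $p=0$ shows that $Z_1\cup\dots\cup Z_M$ is realizable.

**Step 3: The distribution.** Put $\rho=M/(4n)\le1/2$. Choose $p\in[M]$ uniformly. Output $(x_p,y)$ with probability $\rho$, and otherwise output a uniform member of $B_p$.

Fix $p$. The training set misses some member of $B_p$ with probability at most $k\exp(-n/(2Mk))\le1/4$. It contains $(x_p,y)$ with probability at most $n\rho/M=1/4$. If neither event occurs, then by (4) it lies between $B_p$ and $S_{x_p}(\eta,i)$, so the prediction at $x_p$ is $-y$.

The risk of $g$ is therefore at least $\rho/2=M/(8n)\ge1/(32k\ln4k)$. Transporting the distribution by $\iota$ proves the claim for $f$. ∎

## 6. Bounds on the Anchor Budget

Say that a learner *learns* a class if its risk tends to zero uniformly over realizable distributions.

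***Corollary 1 (Exponential Budget).*** Let $k^*$ be the least $k\ge1$ for which a $k$-local set learner learns $\mathcal U_m$. Then

$$\left(\frac{2^d}{576\,d}\right)^{1/4}\le\left(\frac m{144}\right)^{1/4}<k^*\le3m\le6\cdot2^d.$$

**Proof.** Combine Theorem 1 with Proposition 1. ∎

Without locality, the one-inclusion learner has risk at most $d/(n+1)$ (Haussler, Littlestone & Warmuth, 1994). A stable compression scheme of size $k$, applied to sorted samples, is $k$-local and has risk at most $k/(n+1)$. Corollary 1 thus contains an exponential lower bound for stable compression as a special case.

***Corollary 2 (No Finite Budget).*** There is a partial concept class of VC dimension at most 8 that no $k$-local set learner learns, for any finite $k$. The same holds for a total class with countably many labels that is learnable with risk at most $8/(n+1)$.

**Proof.** For $t=(t^1,\dots,t^m)$, define a partial concept with value $y$ at $z$ when at least $0.95m$ of the votes $c_{a,t^a}(z)$ equal $y$. It is undefined elsewhere.

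Suppose nine points were shattered. Every labeling of them would then have correlation at least $0.9$, averaged over $a$, with suitable members of the classes $\mathcal C_a$. Each $\mathcal C_a$ induces at most 34 labelings. For a random labeling, Massart's finite-class bound limits its expected best correlation to $\sqrt{2\ln34/9}<0.9$, a contradiction.

Take the union of these classes over all $m$ on disjoint domains, leaving each concept undefined outside its own domain. The VC dimension is still at most 8.

Given $k\ge4$, use $m=144k^4$, so that $b<m/20$. Every $S_x(\eta,i)$ is realized by the partial concept with $t=x$. The proof of Theorem 1 invokes locality only on these samples, and its final distribution is supported in one of them. It therefore applies unchanged. Smaller $k$ are covered by $k=4$.

For the multiclass statement, follow Pabbaraju (2024) and give each concept a private label wherever it was undefined. Mapping private predictions to $+1$ preserves locality and transfers the lower bound.

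For the upper bound, output the identified concept if a private label has been seen. Otherwise use the one-inclusion learner for partial classes, whose number of leave-one-out errors is at most the VC dimension (Alon et al., 2021). A sample containing a private label has at most one leave-one-out error, and any other sample has at most eight. ∎

## 7. Information-Theoretic Anchor Recruitment

The number of specialists alone does not force large anchor sets. Identify each concept with its set of positive points. In this section, $\mathcal C_1,\dots,\mathcal C_m$ are arbitrary intersection-closed classes of VC dimension at most $d_0$. Examples include conjunctions, boxes and one-sided thresholds.

### 7.1 Recruitment Criterion

Put $q=2d_0+2$ and $\theta=(\ln2)/(q+1)$. For $R\subseteq S$, let $I(R)$ be the set of specialists that realize $R$.

***Definition 2 (Penalized Recruitment).*** Recruit the set $R\subseteq S$ minimizing

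$$\ln|I(R)|+\theta|R|,$$

with ties broken by a fixed order on finite sets.

The first term is the remaining routing uncertainty in nats, and the second charges $\theta$ per anchor. This adapts Diederich's penalized criterion to the selection of examples.

Say that a set $P$ *forces* $x$ for specialist $a$ if every concept in $\mathcal C_a$ containing $P$ also contains $x$. This is the closure rule of Helmbold, Sloan and Warmuth (1990). Predict $+1$ exactly when some set of at most $q$ positive examples forces $x$ for more than half of $I(R)$.

### 7.2 Locality and Generalization Guarantee

***Theorem 2 (Logarithmic Budget for Conjunctive Specialists).*** Let $k=(2d_0+3)\log_2(2m)$. The learner above is $k$-local for $\bigcup_a\mathcal C_a$ and has risk at most $k/(n+1)$.

**Proof. Step 1: Optimality.** Comparing $R$ with the empty set gives $|R|\le(q+1)\log_2m$. Comparing it with $R\cup T$ gives

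$$|I(R\cup T)|\ge|I(R)|/2\qquad(T\subseteq S,\ |T|\le q+1). \tag{5}$$

**Step 2: Locality.** Deleting examples outside $R$ leaves the minimizer unchanged. A negative prediction is therefore anchored by $R$. A positive prediction is anchored by $R$ together with one forcing set. The total is at most $|R|+q\le k$.

**Step 3: Negative examples.** Let $(x,-1)\in S$. If a set $P$ of at most $q$ positive examples forced $x$ for more than half of $I(R)$, then $T=P\cup\{(x,-1)\}$ would violate (5). So negative examples are fitted, and those outside $R$ are also predicted correctly when left out.

**Step 4: Positive examples.** Each positive example forces itself and is fitted. Suppose a set $P$ of $q+1$ positive examples outside $R$ consisted of leave-one-out errors. For each $x\in P$, the set $P\setminus\{x\}$ fails to force $x$ for at least half of $I(R)$. By averaging, some specialist has at least $d_0+2$ such unforced points.

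For each of them, that specialist has a concept containing all of $P$ except that point. Intersections of these concepts shatter $d_0+1$ points, a contradiction. Hence there are at most $|R|+q\le k$ leave-one-out errors. ∎

## 8. The Locality Dial

Reading the anchor budget as the dial setting gives three regimes:

| Problem | Anchors per prediction needed for learning |
|---|---|
| $m$ intersection-closed specialists of bounded VC dimension | $O(\log m)$ |
| The $m$ two-anchor specialists of Section 3.3 | Between $\Omega(m^{1/4})$ and $3m$ |
| The partial and multiclass problems of Corollary 2 | No finite number |

These results do not contradict guarantees about attention inside an individual specialist. They show that such guarantees need not extend to the system that learns which specialist to use.

## 9. Conclusion

Choosing anchors separately for every query does not remove the tradeoff between locality and generalization. The required budget can be exponential in the VC dimension for binary labels and infinite for an unbounded vocabulary. It is logarithmic in the number of specialists when they are intersection-closed and of bounded dimension.

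The lower bounds concern deterministic set learners whose anchor guarantee holds on every realizable sample. Three questions remain open: (1) whether randomization or dependence on example order avoids them, (2) whether every VC class admits polynomially many anchors for most predictions, and (3) the exact exponent between $1/4$ and $1$ in Corollary 1.
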